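\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\bar{\Pi}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Maskin Monotonic Rules Implement Themselves When Individuals Are Cautious and Minimally Dishonest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a clearinghouse that collects preference lists and promises only that its outcome will satisfy a given rule with respect to those lists. Individuals are cautious: they judge a list by the worst result it can bring. They are also minimally dishonest: among equally good lists they submit one closest to the truth. There are finitely many outcomes, and lists are strict and unrestricted apart from a fixed partial order. We prove that for every nonempty-valued Maskin monotonic rule and every finite information structure, a pure equilibrium exists, and every outcome of every equilibrium satisfies the rule with respect to the sincere preferences. Bailey and Tovey proved such a guarantee for stable marriage under complete information. Our theorem covers incomplete information, efficient kidney exchange with bounded cycles, envy-freeness up to one good, and the proportional veto core. We give conditions under which caution can be weakened or dropped, and we determine the outcome of the Gale-Shapley algorithm for cautious individuals under every finite information structure. Finally, package auctions with quasilinear utility and complete information need no caution. Every minimally dishonest pure equilibrium of the first-price auction, or of any bidder-optimal core-selecting auction, lies in the sincere core.
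\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{rule} $F$ assigns to each profile $\Pi$ of preference lists a nonempty set $F(\Pi)$ of satisfactory outcomes, such as the stable matchings, the efficient exchanges, or the fair divisions. A clearinghouse does not see the sincere profile $\Pi$. It sees a submitted profile $\PP$ and selects from $F(\PP)$. For many important rules no method of selection is strategy-proof, so $\PP$ may differ from $\Pi$, and there is no evident reason for the outcome to lie in $F(\Pi)$.

Bailey and Tovey \cite{BT} found a setting in which it does. They call an individual \emph{minimally dishonest} if every more honest list would expose her to a worse result. They prove that two broad classes of stable marriage mechanisms yield a sincerely stable matching at every minimally dishonest equilibrium. Their proofs use complete information and the lattice and rural hospital properties of marriage, and they show that the conclusion fails for college admissions. This leaves open whether the phenomenon is peculiar to one-to-one matching.

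This paper asks which goals can be reached by simply applying them to the submitted lists. We show that marriage is an instance of a general principle. The property that matters is \emph{Maskin monotonicity}: a satisfactory outcome remains satisfactory if nothing overtakes it in anyone's list. Every goal that any mechanism can guarantee in Nash equilibrium contains a rule with this property \cite{Maskin}.

In our model the clearinghouse announces $F$ but not how it selects from $F(\PP)$. Each individual submits only her own list. She is \emph{cautious}, meaning that she evaluates a list by the worst result she considers possible. Lists are strict rankings of a finite set, unrestricted except for commonly known comparisons such as ``more goods are better.''

Our main results are as follows.
\begin{enumerate}
\item[(1)] For every Maskin monotonic rule and every finite information structure, cautious individuals have a minimally dishonest equilibrium, and every such equilibrium satisfies $F(\PP)\subseteq F(\Pi)$ in every state (Theorem \ref{thm:main}). We say that $F$ \emph{implements itself}. Individuals do lie, but their lies can only narrow the choice among sincerely satisfactory outcomes.
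\item[(2)] If no lie can improve an individual's best case, the same holds for individuals who weigh the best case as well as the worst. If information is complete and an individual can make any of her possible results certain, it holds for all expected utility maximizers facing a Fully-Randomized mechanism (Theorems \ref{thm:hurwicz} and \ref{thm:random}).
\item[(3)] With cautious, minimally dishonest individuals, the Gale-Shapley algorithm has a unique equilibrium outcome in each state. It is sincerely stable, and it moves toward the woman-optimal matching as the women learn more (Theorem \ref{thm:GS}).
\item[(4)] In package auctions with quasilinear utility and complete information, every minimally dishonest pure equilibrium of the first-price auction, or of any bidder-optimal core-selecting auction, is in the sincere core. It is therefore efficient and raises at least the Vickrey revenue (Theorem \ref{thm:auction}). No assumption about risk is involved.
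\end{enumerate}

Caution is a strong assumption, and (1) is false without it. Section \ref{sec:limits} shows this, and also shows that neither monotonicity nor the condition on lists can be removed. The condition on lists is the one that fails in college admissions. We do not claim that monotonicity is necessary for every set-valued rule. In (4) we prove existence of equilibria, with endogenous tie-breaking, for the first-price auction and related auctions, but not for all bidder-optimal ones.

\subsection{Related Literature on Honesty and Implementation}\label{sec:related}

Minimal dishonesty is due to Bailey and Tovey \cite{BT}, who review the experimental support for it. We take two further ideas from them: that such an individual is honest down to the partner she receives, and that an equilibrium can be built by successive revisions of lists. Bailey \cite{Bailey26} studies how cutoff strategies filter the set of stable matchings. Equation \eqref{eq:filter} below has the same form.

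Maskin \cite{Maskin} implements monotonic rules that satisfy no veto power when there are at least three completely informed individuals. Each announces an entire profile, an outcome, and an integer. A preference for honesty allows many non-monotonic rules to be implemented as well \cite{Matsushima,DuttaSen,KTH,LY}. Those results use purpose-built mechanisms in which individuals report on one another or can be fined. Here the mechanism is the rule itself, and there is no condition on the number of individuals or on veto power. In exchange we assume caution, and we obtain a nonempty subset of $F(\Pi)$, which need not be all of it. Direct mechanisms that meet their goal despite manipulation were previously known in particular settings, including marriage \cite{Roth84}, envy-free allocation with money \cite{TT}, and round-robin allocation \cite{Amanatidis}.

Pessimistic evaluation of sets of outcomes is standard in the study of manipulation \cite{DS}. Nehring \cite{Nehring} derives a weak form of strategy-proofness from monotonicity, and Lemma \ref{lem:honest} uses monotonicity in a similar way. Mechanisms whose details are withheld from participants appear in \cite{DKM,GM}. Incentive compatibility and full implementation with maximin individuals are studied in \cite{dCY,GY}. Our concern is different: we describe all equilibria of a given manipulable rule, including those in which individuals lie.

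Bernheim and Whinston \cite{BW} and Day and Milgrom \cite{DM} obtain sincere core outcomes in auctions from equilibria in which each bidder shades all of her values by one constant. Other Nash equilibria can be very inefficient; see, for example, \cite{Hartline}. Theorem \ref{thm:auction} imposes no form on the bids.

\section{Preliminaries.}\label{sec:prelim}

There is a finite set $N$ of individuals and a finite set $X$ of outcomes. An outcome $x$ gives individual $i$ a \emph{result} $x_i$ in a finite set $A_i$. In marriage, $x_i$ is $i$'s spouse, or $i$ herself if she is single. In voting, $A_i=X$ and $x_i=x$.

Each $A_i$ carries a fixed partial order, possibly empty, that records commonly known comparisons. A \emph{list} for $i$ is any total order of $A_i$ that extends this partial order, and $\cP_i$ is the set of all such lists. We write $U(a,L)$ for the set of results that the list $L$ ranks strictly above $a$. A profile $\Pi$ has one list for each individual, and $[\Pi_{-i},L]$ is obtained from it by replacing $\Pi_i$ with $L$. A \emph{rule} $F$ maps every profile to a nonempty subset of $X$.

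\begin{definition}[Maskin Monotonicity]
A rule $F$ is Maskin monotonic if $x\in F(\Pi)$ implies $x\in F(\Pi')$ whenever $U(x_i,\Pi'_i)\subseteq U(x_i,\Pi_i)$ for all $i$.
\end{definition}

This property concerns the set $F(\Pi)$. It differs from the monotonicity of selection probabilities used in \cite{BT}.

\begin{proposition}\label{prop:examples}
Each of the following is a Maskin monotonic rule.
\begin{enumerate}
\item[(a)] The stable matchings of a marriage market.
\item[(b)] The Pareto efficient outcomes that no one ranks below a fixed status quo in $X$. This includes kidney exchange with any bound on cycle length.
\item[(c)] The allocations of indivisible goods that are envy-free up to one good, where bundles are partially ordered by inclusion.
\item[(d)] The proportional veto core of an election.
\item[(e)] The core partitions when the permitted coalitions are the connected subsets of a tree on $N$, and individuals rank the coalitions that contain them.
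\end{enumerate}
\end{proposition}

\begin{proof}
Each rule selects the outcomes $x$ that admit no objection: no unacceptable result, blocking pair, Pareto improvement, bundle that is envied after the removal of any one good, veto, or blocking coalition. An objection depends on preferences only by requiring certain results to lie in the sets $U(x_i,\Pi_i)$. Shrinking these sets cannot create one. Nonemptiness is immediate for (b). For (a), (c), (d) and (e) it is proved in \cite{GS}, \cite{Lipton}, \cite{Moulin} and \cite{Demange}, respectively.
\end{proof}

An \emph{information structure} consists of disjoint finite sets $T_i$ of types and a nonempty set of states $\Omega\subseteq\prod_{i}T_i$ in which every type occurs. Each type $t\in T_i$ has a sincere list $\Pi_t\in\cP_i$, and we write $a\succeq_t b$ if $a=b$ or $\Pi_t$ ranks $a$ above $b$. Different types may share a sincere list and differ only in what they know. The sincere profile in state $\omega$ is $\Pi(\omega)=(\Pi_{\omega_i})_{i\in N}$. Information is \emph{complete} if $|\Omega|=1$. Each type is either \emph{strategic} or a \emph{truth-teller}.

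\medskip\noindent\hrulefill

\centerline{\bf The Announced Rule Game}
\begin{itemize}
\item The rule $F$ and the information structure are common knowledge.
\item In state $\omega$, individual $i$ learns only her type $\omega_i$.
\item Each type $t\in T_i$ submits a putative list $\PP_t\in\cP_i$. A truth-teller submits $\Pi_t$. The submitted profile in state $\omega$ is denoted $\PP(\omega)$.
\item The clearinghouse selects an unspecified outcome from $F(\PP(\omega))$.
\end{itemize}
\noindent\hrulefill\medskip

Fix the lists of the other individuals' types. If type $t\in T_i$ submits $L$, the results she considers possible are
\[
C_t(L)=\bigl\{x_i:\ \omega\in\Omega,\ \omega_i=t,\ x\in F([\PP(\omega)_{-i},L])\bigr\}.
\]
Her \emph{guarantee} $g_t(L)$ is the sincerely worst element of $C_t(L)$. We abbreviate $g_t(\PP_t)$ to $g_t$. A cautious type prefers lists with better guarantees.

\subsection{The Minimal Dishonesty Refinement.}

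As in \cite{BT}, dishonesty is measured by the Kendall tau distance $K(L,\Pi_t)$, the number of pairs that $L$ and $\Pi_t$ order differently.

\begin{definition}[Minimally Dishonest Equilibrium]\label{def:MD}
A list $L$ is a minimally dishonest best response for $t$ if it maximizes $g_t(L)$ and, among the maximizers, minimizes $K(L,\Pi_t)$. In a minimally dishonest equilibrium every strategic type submits such a list.
\end{definition}

When types maximize something other than the guarantee, we use the same definition with that objective in its place. Our safety result needs only the following weaker condition, which does not require a best response.

\begin{definition}[Locally Minimally Dishonest]
A list $L$ is locally minimally dishonest for $t$ if every swap of two adjacent entries that reduces $K(L,\Pi_t)$ makes her guarantee strictly worse.
\end{definition}

Such a swap always yields a list in $\cP_i$. The two entries are ordered differently by $L$ and $\Pi_t$, so the partial order does not compare them. Minimally dishonest best responses are locally minimally dishonest, and so is the sincere list.

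\section{Maskin monotonic rules.}\label{sec:main}

Our main theorem says that monotonicity yields both existence of equilibrium and sincerely satisfactory outcomes.

\begin{theorem}\label{thm:main}
Let $F$ be a Maskin monotonic rule. Fix any information structure, and suppose the strategic types are cautious.
\begin{enumerate}
\item[(i)] If every type submits a locally minimally dishonest list, then in every state $\omega$,
\begin{equation}\label{eq:filter}
F(\PP(\omega))=\bigl\{x\in F(\Pi(\omega)):\ x_i\succeq_{\omega_i}g_{\omega_i}\text{ whenever }\PP_{\omega_i}\neq\Pi_{\omega_i}\bigr\}.
\end{equation}
In particular, $F(\PP(\omega))\subseteq F(\Pi(\omega))$ at every minimally dishonest equilibrium.
\item[(ii)] A minimally dishonest equilibrium exists. Start from the sincere lists, and repeatedly let a strategic type who is not playing a minimally dishonest best response switch to one. In any order, this process stops, and each type of $i$ moves at most $|A_i|^3$ times.
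\end{enumerate}
\end{theorem}

We first determine what a locally minimally dishonest list looks like. Say that $L$ is \emph{honest down to $a$} for type $t$ if $L$ and $\Pi_t$ agree in every position up to and including the position of $a$ in $\Pi_t$. In that case
\begin{equation}\label{eq:upper}
U(b,L)=U(b,\Pi_t)\qquad\text{for every }b\succeq_t a.
\end{equation}

\begin{lemma}\label{lem:honest}
Let $F$ be Maskin monotonic. Whatever the others submit, a locally minimally dishonest list $L$ for $t$ is honest down to $g_t(L)$.
\end{lemma}

\begin{proof}
Suppose not, and let $t\in T_i$. Let $k$ be the first position at which $L$ and $\Pi_t$ differ, and let $b$ be the $k$th entry of $\Pi_t$. Then $b\succeq_t g_t(L)$, and $b$ appears after position $k$ in $L$. Let $c$ be the entry immediately before $b$ in $L$. It is not among the first $k-1$ entries, which the two lists share, so $t$ sincerely prefers $b$ to $c$. Swapping $b$ and $c$ gives a more honest list $L'$.

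For every result $a\neq b$ we have $U(a,L)\subseteq U(a,L')$. Take a state $\omega$ with $\omega_i=t$ and an outcome $x\in F([\PP(\omega)_{-i},L'])$. Either $x_i=b$, or monotonicity gives $x\in F([\PP(\omega)_{-i},L])$. Hence
\[
C_t(L')\subseteq C_t(L)\cup\{b\}.
\]
Every result on the right is at least as good as $g_t(L)$. So the swap does not worsen the guarantee, a contradiction.
\end{proof}

The swap depends only on $L$ and $\Pi_t$, and it is safe in all states at once. This is why the individual's information plays no role.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $x\in F(\PP(\omega))$. By the definition of the guarantee, $x_i\succeq_{\omega_i}g_{\omega_i}$ for every $i$. By Lemma \ref{lem:honest} and \eqref{eq:upper},
\begin{equation}\label{eq:same}
U(x_i,\PP_{\omega_i})=U(x_i,\Pi_{\omega_i})\qquad\text{for every }i.
\end{equation}
Monotonicity gives $x\in F(\Pi(\omega))$.

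Conversely, let $x$ belong to the right side of \eqref{eq:filter}. Then \eqref{eq:same} holds trivially for the honest individuals, and by Lemma \ref{lem:honest} and \eqref{eq:upper} for the others. Monotonicity gives $x\in F(\PP(\omega))$.
\end{proof}

For existence, the danger is that one type's revision lowers another's guarantee and starts a cycle. The next lemma shows that this never happens along the process in (ii), even when a type withdraws a lie.

\begin{lemma}\label{lem:shrink}
Let $F$ be Maskin monotonic, and suppose every type is honest down to her guarantee. Let one type $t$ switch to a minimally dishonest best response. Then no set $F(\PP(\omega))$ gains an element, no type's guarantee worsens, and every type is still honest down to her guarantee.
\end{lemma}

\begin{proof}
Let $t\in T_i$ switch from $L$ to $L'$, and put $g'=g_t(L')$. Since $L'$ is a best response, $g'\succeq_t g_t(L)$, so $L$ is honest down to $g'$. By Lemma \ref{lem:honest}, so is $L'$.

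Only states $\omega$ with $\omega_i=t$ are affected. In such a state, any $x\in F([\PP(\omega)_{-i},L'])$ has $x_i\succeq_t g'$. By \eqref{eq:upper}, $U(x_i,L')=U(x_i,\Pi_t)=U(x_i,L)$, and so $x\in F([\PP(\omega)_{-i},L])$. Thus no set gains an element, and hence no guarantee worsens. Finally, a list that is honest down to one result is honest down to every better one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The sincere lists satisfy the hypothesis of Lemma \ref{lem:shrink}, so the lemma applies at every step. Give each type $t\in T_i$ the score $(g_t,-K(\PP_t,\Pi_t))$, ordered lexicographically. Her own moves strictly increase her score. The moves of others leave its second coordinate fixed and do not lower its first. The score takes at most $|A_i|\bigl(\binom{|A_i|}{2}+1\bigr)\le|A_i|^3$ values, which bounds the number of her moves. When no type can move, the lists form a minimally dishonest equilibrium.
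\end{proof}

Part (i) extends in three directions with the same proof. First, lying costs may have any size. A list that maximizes a payoff that is weakly increasing in the guarantee and strictly decreasing in $K$ is locally minimally dishonest. Second, individuals may randomize among locally minimally dishonest lists, because the coin tosses can be made part of the types. Third, individuals need not share a model. Each may compute her guarantee against her own set of conjectured opposing lists, provided that this set contains the lists actually submitted.

The theorem also yields a revelation principle that covers all equilibria.

\begin{corollary}\label{cor:revelation}
Let $G$ be a rule. Suppose that under complete information some deterministic mechanism, with arbitrary messages, has a pure Nash equilibrium at every $\Pi$, and that all its pure Nash outcomes lie in $G(\Pi)$. Then there is a rule $F\subseteq G$ whose announcement has the following effect on cautious individuals. Under every information structure a minimally dishonest equilibrium exists, and every such equilibrium yields an outcome in $G(\Pi(\omega))$ in every state $\omega$.
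\end{corollary}

\begin{proof}
Let $F(\Pi)$ be the set of pure Nash outcomes of the mechanism. As Maskin \cite{Maskin} observed, an equilibrium with outcome $x$ remains an equilibrium when the sets $U(x_i,\Pi_i)$ shrink. So $F$ is Maskin monotonic, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Less cautious individuals and Fully-Randomized mechanisms}\label{sec:risk}

For rules with more structure, other attitudes toward risk produce exactly the same equilibria. The first condition below is from Jackson \cite{Jackson}.

\begin{definition}[Strategy-Resistant]
A rule $F$ is strategy-resistant if for all $\Pi$, $i$, $L$ and $x\in F([\Pi_{-i},L])$, there is a $y\in F(\Pi)$ such that $\Pi_i$ ranks $y_i$ at least as high as $x_i$.
\end{definition}

The stable matching rule has this property \cite{DGS}. So does the rule of Proposition \ref{prop:examples}(b). If $\Pi_i$ ranks $x_i$ below the status quo, any $y\in F(\Pi)$ will do. Otherwise no one ranks $x$ below the status quo at $\Pi$, and successive Pareto improvements lead from $x$ into $F(\Pi)$.

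\begin{theorem}\label{thm:hurwicz}
Let $F$ be Maskin monotonic and strategy-resistant, and fix any information structure. Suppose each strategic type maximizes a function of the worst and best elements of $C_t(L)$ that is strictly increasing in the worst and weakly increasing in the best. Then the minimally dishonest equilibria are the same as for cautious individuals.
\end{theorem}

\begin{proof}
Fix $t\in T_i$ and the lists of the others. Let $h$ be her sincerely best element of $\bigcup_L C_t(L)$, and let $L^*$ be any minimally dishonest best response of a cautious $t$. Choose a state $\omega$ with $\omega_i=t$ in which some list makes $h$ possible. By strategy-resistance there is a $y\in F([\PP(\omega)_{-i},L^*])$ such that $L^*$ ranks $y_i$ at least as high as $h$. By Lemma \ref{lem:honest}, $L^*$ is honest down to $y_i$. Hence $y_i\succeq_t h$, and so $y_i=h$.

Thus $L^*$ maximizes the worst case and the best case simultaneously, and is optimal for the new objective. Since that objective is strictly increasing in the worst case, each of its maximizers maximizes the guarantee. So the two objectives have the same most honest maximizers.
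\end{proof}

The second condition is a set-valued relative of singleton-attainability \cite{Papai}.

\begin{definition}[Securable]
A rule $F$ is securable if for all $\Pi$, $i$ and $x\in F(\Pi)$, there is a list $L$ such that $y_i=x_i$ for every $y\in F([\Pi_{-i},L])$.
\end{definition}

Stable matching is securable. If $i$ declares only her spouse acceptable, $x$ remains stable, and all stable matchings match the same individuals \cite{RS}. If she is single, she declares no one acceptable. The rule of Proposition \ref{prop:examples}(b) is securable for a public decision with unrestricted lists, since $i$ can declare that nothing other than $x$ is better than the status quo.

Following \cite{BT}, call a mechanism \emph{Fully-Randomized} for $F$ if it draws an outcome from $F(\PP)$ by a known lottery, and an individual's result is certain only when it is the same throughout $F(\PP)$.

\begin{theorem}\label{thm:random}
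Let $F$ be Maskin monotonic and securable, and let information be complete. Suppose strategic individuals maximize expected utility, for any utilities that represent their sincere lists. Then every Fully-Randomized mechanism for $F$ has a minimally dishonest equilibrium, and every outcome of every such equilibrium lies in $F(\Pi)$.
\end{theorem}

\begin{proof}
Fix the lists of the others, and define $h$ as in the previous proof. By securability, some list has $C_t(L)=\{h\}$. So a list maximizes expected utility exactly when it yields $h$ with probability one. For a Fully-Randomized mechanism this means $C_t(L)=\{h\}$, which is also the condition for maximizing the guarantee. The equilibria are therefore those of Theorem \ref{thm:main}.
\end{proof}

For marriage, this recovers the existence and sincere stability assertions of \cite[Theorems 4.1 and 6.3]{BT} for minimally dishonest individuals.

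\section{The Gale-Shapley algorithm}\label{sec:GS}

Now suppose the clearinghouse is known to select the man-optimal stable matching for the submitted lists. The only uncertainty is the state, and a cautious type maximizes her worst spouse over the states she considers possible. Under complete information the equilibrium outcome is woman-optimal \cite[Theorem 5.2]{BT}; Alcalde \cite{Alcalde} found the same reversal under dominance solvability. We determine the outcome for every information structure.

For a type $t$ of woman $w$, consider the spouses that $w$ receives in the sincere woman-optimal matchings of the states with $\omega_w=t$. Let $\gamma_t$ be the sincerely worst of them.

\begin{theorem}\label{thm:GS}
Suppose all types are strategic and cautious. Under every information structure the Gale-Shapley algorithm has a minimally dishonest equilibrium. At every such equilibrium, the outcome in state $\omega$ is the men's best matching among the sincerely stable matchings $\mu$ with $\mu(w)\succeq_{\omega_w}\gamma_{\omega_w}$ for every woman $w$.
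\end{theorem}

We use three standard facts \cite{RS}. Honesty is a dominant strategy for men. The man-optimal matching is the worst stable matching for every woman. All stable matchings match the same individuals.

Let $F$ be the stable matching rule, and let $g_t$ be defined from $F$ as before. Let $\tilde g_t(L)$ be the worst spouse of type $t$ under the Gale-Shapley algorithm, so that $\tilde g_t(L)\succeq_t g_t(L)$.

\begin{lemma}\label{lem:GS}
A woman's type $t$ has the same minimally dishonest best responses for $\tilde g_t$ as for $g_t$.
\end{lemma}

\begin{proof}
Let $t$ be a type of $w$, and let $L$ be a minimally dishonest best response for $\tilde g_t$. Put $S=\{a:a\succeq_t\tilde g_t(L)\}$. Let $L'$ list $S$ in sincere order, followed by the remaining entries in the order of $L$. Every pair misordered by $L'$ is misordered by $L$, so $L'$ is strictly more honest unless $L'=L$.

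Fix a state with $\omega_w=t$, and let $\mu$ and $\mu'$ be the man-optimal matchings when $w$ submits $L$ and $L'$. Then $\mu(w)\in S$. Suppose $\mu'(w)\notin S$. Then $L'$ ranks $\mu(w)$ above $\mu'(w)$. If $\mu(w)=w$, this contradicts the individual rationality of $\mu'$. So $\mu(w)$ is a man $m$. Since $U(\mu'(w),L)\subseteq U(\mu'(w),L')$, the matching $\mu'$ is also stable under $L$. By the man-optimality of $\mu$, the list of $m$ ranks $w$ above $\mu'(m)$. Then $\{m,w\}$ blocks $\mu'$ under $L'$, a contradiction.

Hence $\tilde g_t(L')\succeq_t\tilde g_t(L)$, and minimal dishonesty forces $L'=L$. Every stable matching gives $w$ a spouse whom $L$ ranks at least as high as $\mu(w)$, and who therefore lies in $S$. So $g_t(L)=\tilde g_t(L)$. Since $\tilde g_t\succeq_t g_t$ on all lists, the two objectives have the same maximum. The maximizers of $g_t$ thus all maximize $\tilde g_t$, and they include every most honest maximizer of $\tilde g_t$. The lemma follows.
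\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GS}]
A man's only minimally dishonest best response is his sincere list. By Lemma \ref{lem:GS}, the equilibria are those of the Announced Rule Game in which the men are truth-tellers. By Theorem \ref{thm:main} they exist and satisfy \eqref{eq:filter}.

Fix an equilibrium. The set in \eqref{eq:filter} is nonempty and only women lie, so it contains the sincere woman-optimal matching $\nu_\omega$ of state $\omega$. Thus $\gamma_t\succeq_t g_t$ for each type $t$ of each woman $w$.

Conversely, $t$ can guarantee $\gamma_t$. If $\gamma_t=w$, her sincere list does so. Otherwise let her truncate her sincere list after $\gamma_t$. In each state with $\omega_w=t$, this leaves the set of entries above $\nu_\omega(w)$ unchanged. So $\nu_\omega$ remains stable, and it matches her. Every stable matching then matches her, necessarily to a man at least as good as $\gamma_t$.

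Therefore $g_t=\gamma_t$. By \eqref{eq:filter} and the definition of the guarantee, $F(\PP(\omega))$ is exactly the set of matchings in the statement. The men are honest, so the algorithm selects their sincerely best element of it.
\end{proof}

The men's information does not affect the outcome. If a woman learns to rule out more states, her $\gamma_t$ weakly improves, so every woman is weakly better off and every man is weakly worse off.

\begin{table}[ht]
\centering
\caption{Sincere preferences in the first state.}\label{tab:example}
\begin{tabular}{|r l|r l|}
\hline
$\Pi_{m_1}:$&$w_1,w_2,w_3,\mathbf{m_1}$&$\Pi_{w_1}:$&$m_2,m_3,m_1,\mathbf{w_1}$\\
$\Pi_{m_2}:$&$w_2,w_3,w_1,\mathbf{m_2}$&$\Pi_{w_2}:$&$m_3,m_1,m_2,\mathbf{w_2}$\\
$\Pi_{m_3}:$&$w_3,w_1,w_2,\mathbf{m_3}$&$\Pi_{w_3}:$&$m_1,m_2,m_3,\mathbf{w_3}$\\
\hline
\end{tabular}
\end{table}

For example, with the preferences in Table \ref{tab:example}, honest reporting gives every man his first choice. Equilibrium under complete information gives every woman her first choice. Now add a second state in which $m_1$ finds $w_3$ unacceptable, and let only $m_1$ know the state. Each $\gamma_t$ is then the woman's second choice, and in both states every individual receives his or her second choice.

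\section{Core-selecting auctions}\label{sec:auction}

Core-selecting auctions apply the logic of stable matching to the sale of packages \cite{DM}. They promise a core outcome with respect to the bids. We show that minimal dishonesty extends this promise to the sincere values. The auction is deterministic and known, and information is complete.

Let $A_i$ be a finite set of packages containing $\emptyset$, and let $X\subseteq\prod_iA_i$ be the set of feasible allocations. Every package occurs in some allocation, and replacing a bidder's package with $\emptyset$ preserves feasibility. Values $v_i$ and bids $b_i$ are arbitrary nonnegative functions on $A_i$ that vanish at $\emptyset$. With payments $p$, bidder $i$ has utility $u_i=v_i(x_i)-p_i$. An allocation is \emph{optimal} for $b$ if it maximizes the total bid.

The outcome $(x,p)$ is in the \emph{core} for $b$ if $p_i\le b_i(x_i)$ for all $i$ and
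\begin{equation}\label{eq:core}
\sum_{j\notin C}p_j\ \ge\ \sum_{j\in C}\bigl(b_j(y_j)-b_j(x_j)\bigr)\qquad\text{for all }C\subseteq N,\ y\in X.
\end{equation}
Taking $C=N$ shows that $x$ is optimal. Taking $C=N\setminus\{i\}$ shows that $p_i$ is at least the Vickrey payment, which is nonnegative. A core outcome is \emph{bidder-optimal} if no payment can be lowered without leaving the core. The \emph{sincere core} is the core for $v$.

Write $B_{-i}(y)=\sum_{j\ne i}b_j(y_j)$. The \emph{threshold price} of package $a$ for $i$ is
\[
\pi_i(a)=\max_{y\in X}B_{-i}(y)-\max_{y\in X:\,y_i=a}B_{-i}(y).
\]
It is nonnegative, does not depend on $b_i$, and vanishes at $\emptyset$. An allocation $y$ is optimal exactly when $y_i$ maximizes $b_i-\pi_i$ and $y$ maximizes $B_{-i}$ among the allocations that give $i$ this package. At an optimal $x$, the Vickrey payment is $\pi_i(x_i)$.

A \emph{core-selecting auction} assigns core payments $p(b,x)$ to each $b$ and each $x$ that is optimal for $b$. It is \emph{bidder-optimal} if its outcomes always are. This class includes every minimum-revenue rule, such as the quadratic rule of \cite{DC}. It is \emph{strict} if $p_i>\pi_i(x_i)$ whenever $b_i(x_i)>\pi_i(x_i)$. The first-price auction is strict. So is its average with any core-selecting auction, however small the positive weight on first price.

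As in \cite{BW}, the resolution of ties is part of an equilibrium. Call a bid $b_i'\neq b_i$ \emph{more honest} than $b_i$ if $b_i'(a)$ lies weakly between $b_i(a)$ and $v_i(a)$ for every $a$.

\begin{definition}
A minimally dishonest equilibrium of an auction is a pair $(b,x)$, with $x$ optimal for $b$, that has the following property. No bidder $i$ has a bid $b_i'$ and an allocation optimal for $[b_{-i},b_i']$ that give her higher utility, or that give her the same utility while $b_i'$ is more honest than $b_i$.
\end{definition}

\begin{theorem}\label{thm:auction}
\begin{enumerate}
\item[(i)] If a core-selecting auction is bidder-optimal or strict, then the outcome of every minimally dishonest equilibrium is in the sincere core.
\item[(ii)] If it is strict, then every bidder-optimal outcome in the sincere core arises at a minimally dishonest equilibrium. In particular, such equilibria exist.
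\end{enumerate}
\end{theorem}

The counterpart of Lemma \ref{lem:honest} is that a bidder shades no package by more than the one she wins.

\begin{lemma}\label{lem:shade}
Let $(b,x)$ be a minimally dishonest equilibrium of a bidder-optimal or strict core-selecting auction. Then $v_i(a)-b_i(a)\le v_i(x_i)-b_i(x_i)$ for every $i$ and every $a\in A_i$.
\end{lemma}

\begin{proof}
Let $p=p(b,x)$. For $\eta>0$, a bidder $j$ who bids $\pi_j(a)+\eta$ on $a\neq\emptyset$ and zero elsewhere wins $a$ and pays at most her bid. Bidding zero everywhere gives her nonnegative utility. Hence $u_j\ge v_j(a)-\pi_j(a)$ for every $a$. Since $p_j\ge\pi_j(x_j)$, it follows that for every $j$,
\begin{equation}\label{eq:nash}
p_j=\pi_j(x_j)\quad\text{and}\quad x_j\text{ maximizes }v_j-\pi_j.
\end{equation}

Fix $i$, and put $d=v_i-b_i$ and $D=\max_a d(a)$. Then $D\ge d(\emptyset)=0$. Suppose $D>d(x_i)$. By \eqref{eq:nash}, every $a$ with $d(a)=D$ satisfies
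\begin{equation}\label{eq:slack}
b_i(a)-\pi_i(a)<b_i(x_i)-\pi_i(x_i).
\end{equation}
Define $b_i'$ as follows. If $D>0$, raise the bid on one package with $d(a)=D$ by $\eta$. If $D=0$, lower by $\eta$ the bid on every package with $d(a)<0$; these include $x_i$. For small $\eta>0$, the bid $b_i'$ is more honest than $b_i$, and by \eqref{eq:slack} the set of optimal allocations is unchanged. In both cases
\begin{equation}\label{eq:margins}
b_i'(x_i)\le b_i(x_i)\quad\text{and}\quad b_i'(a)-b_i'(x_i)\ge b_i(a)-b_i(x_i)\text{ for all }a.
\end{equation}
Let $p'=p([b_{-i},b_i'],x)$. Then $p_i'\ge\pi_i(x_i)=p_i$. We show that $p_i'=p_i$, which contradicts minimal dishonesty.

If the auction is strict, \eqref{eq:nash} forces $b_i(x_i)=p_i$. Then $p_i'\le b_i'(x_i)\le p_i$.

Suppose the auction is bidder-optimal. By \eqref{eq:margins}, no right side in \eqref{eq:core} has decreased. So no Vickrey payment has decreased, and \eqref{eq:nash} gives $p_j'\ge p_j$ for all $j$. Let $p''$ be $p'$ with its $i$th coordinate lowered to $p_i$. The new core constraints with $i\in C$ do not involve $i$'s payment, so $p''$ satisfies them. Those with $i\notin C$ are the same as for $b$. They hold for $p$, and hence for $p''\ge p$. Thus $(x,p'')$ is in the core for the new bids, and bidder-optimality gives $p'=p''$.
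\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:auction}]
(i) By Lemma \ref{lem:shade}, $v_j(y_j)-v_j(x_j)\le b_j(y_j)-b_j(x_j)$ for all $j$ and $y$. So \eqref{eq:core} for $b$ implies \eqref{eq:core} for $v$. Taking $a=\emptyset$ in the lemma gives $p_j\le b_j(x_j)\le v_j(x_j)$.

(ii) Let $(x,p)$ be bidder-optimal in the sincere core, with utilities $u_i$ and revenue $R=\sum_ip_i$. Such an outcome exists, because the core payments for an efficient $x$ form a compact set that contains $(v_i(x_i))_{i\in N}$. The sincere core constraints can be written as
\[
\sum_{j\in C}\bigl(v_j(y_j)-u_j\bigr)\le R\qquad\text{for all }C\subseteq N,\ y\in X.
\]
Start from the bids $b_i^0=\max\{v_i-u_i,0\}$ of \cite{BW}. They satisfy $b_i^0(x_i)=p_i$, and their total on any allocation is at most $R$. Since $p_i$ cannot be lowered, some constraint with $i\notin C$ is tight. So for each $i$, some $y$ has $\sum_{j\neq i}b_j^0(y_j)=R$.

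Among the bid profiles with $b^0\le b\le v$ whose total on every allocation is at most $R$, choose $b$ to maximize the sum of all bids. Then $b_i(x_i)=p_i$, the allocation $x$ is optimal, and $\max_yB_{-i}(y)=R$ for each $i$. Consequently $\pi_i(x_i)=p_i$, so the auction charges exactly $p$. With the other bids fixed, the bound on totals says precisely that $b_i\le\pi_i$. By the choice of $b$,
\[
b_i=\min\{v_i,\pi_i\}.
\]

No deviation gives $i$ more than $u_i$, because $v_i(a)-\pi_i(a)\le v_i(a)-b_i^0(a)\le u_i$ for every $a$. Suppose a bid $b_i'$ wins a package $a$ and gives her utility $u_i$. Then she pays $\pi_i(a)$, so strictness gives $b_i'(a)=\pi_i(a)$. Since $a$ maximizes $b_i'-\pi_i$, we have $b_i'\le\pi_i$ everywhere. Hence $b_i$ is at least as close to $v_i$ as $b_i'$ is on every package, and $b_i'$ is not more honest.
\end{proof}

Part (i) also holds when ties are broken by a fixed order on $X$. Each deviation in Lemma \ref{lem:shade} either works for every resolution of ties or leaves the set of optimal allocations unchanged. Both parts hold if dishonesty is measured by $\sum_a|b_i(a)-v_i(a)|$. A more honest bid reduces this sum, and the bids in (ii) minimize each of its terms among best responses.

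\section{Limits on extensions}\label{sec:limits}

We close by showing that none of the three main hypotheses of Theorem \ref{thm:main} can simply be removed.

\subsection{College admissions problem}

When colleges have responsive preferences over sets of students, the stable rule is nonempty-valued, and it is Maskin monotonic by the argument of Proposition \ref{prop:examples}. Yet the conclusion of Theorem \ref{thm:main} fails. In Roth's example \cite{Roth85}, reproduced in \cite[Theorem 6.1]{BT}, the unique stable matching gives college $c_1$ the students $\{s_3,s_4\}$. By declaring only $s_1$ and $s_4$ acceptable, it obtains the better class $\{s_1,s_4\}$ in every stable matching. If everyone else is a truth-teller, no equilibrium outcome is sincerely stable.

The reason is that responsive rankings of sets are not all the extensions of a partial order. The swap in Lemma \ref{lem:honest} promotes a single class past a single class, and a college that must submit a responsive ranking cannot always make it.

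\subsection{Rules that are not monotonic}

Suppose $F$ is single-valued and $i$ can manipulate it at $\Pi$. Let information be complete and let everyone else be a truth-teller. Then every equilibrium gives $i$ a better result than $F(\Pi)$ does. So a single-valued rule that satisfies the conclusion of Theorem \ref{thm:main} is strategy-proof. For voting with unrestricted lists, strategy-proofness is equivalent to Maskin monotonicity \cite{MS}. Among single-valued voting rules, monotonicity is therefore necessary as well as sufficient.

\subsection{Individuals who are not cautious}

Let there be one individual and three outcomes $a,b,c$. Let $F$ never contain $a$, always contain $c$, and contain $b$ exactly when she ranks $b$ above $a$. This rule is Maskin monotonic. If her sincere list is $(a,b,c)$, then $F(\Pi)=\{c\}$. Facing a uniform lottery over $F(\PP)$, a minimally dishonest expected utility maximizer submits $(b,a,c)$ and obtains $b$ half of the time.

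Nor can Theorem \ref{thm:random} be extended to incomplete information. Roth \cite{Roth89} shows that for every mechanism for a marriage market with at least two individuals on each side, there is a prior under which no Bayesian equilibrium is sincerely stable in every state. Theorems \ref{thm:main}, \ref{thm:hurwicz} and \ref{thm:GS} identify behavior under which this impossibility disappears.

\end{document}
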